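# A feasible algorithm for inequality constrained minimax problems with inexact function values: superlinear convergence down to the noise level under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the minimization of a maximum $F$ of finitely many $C^1$ functions under finitely many $C^1$ inequality constraints. The proposed algorithm knows a bound on the number of functions. It sees only the values of $F$ and of the largest constraint function, with arbitrary errors below a known tolerance. Its iterates are feasible and $F$ never increases along them. Under the Mangasarian–Fromovitz constraint qualification and compactness of a level set, suitably decreasing tolerances make every accumulation point stationary.

Suppose that one accumulation point satisfies quadratic growth, and that the active functions have second-order expansions there with a remainder of known order. With an explicit tolerance schedule, the iterates then converge R-superlinearly in the number of evaluations, and the error in $F$ is eventually at most a constant times the finest tolerance used in the completed iterations. Neither linear independence nor strict complementarity is assumed.

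If moreover the Hessians are Lipschitz and the level set contains no other stationary point, then $O(\log\log(1/\varepsilon))$ evaluations at a fixed small noise level $\varepsilon$ give a feasible point with error $O(\varepsilon)$ in value and $O(\varepsilon^{2/3})$ in position. These three orders are optimal in the worst case among deterministic feasible methods.

*MSC:* 90C30; 90C47; 90C56; 65K05

*Keywords:* Minimax problems; Inequality constraints; Feasible method; Inexact function values; Quadratic growth; Superlinear convergence

## 1. Introduction

Design problems in which the worst of several criteria is minimized lead to
$$
\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad G(x)=\max_{j\in J}g_j(x)\le 0,
$$
where $I$ and $J$ are disjoint finite index sets. We write $X$ for the feasible set.

Sequential quadratic programming (SQP) was applied to minimax problems in [16,19]. Jian, Quan and Zhang [10] gave an SQP method for (P) with feasible iterates and proved global convergence under the Mangasarian–Fromovitz constraint qualification (MFCQ). Their main result, Theorem 4.3 of [10], gives superlinear convergence. It assumes $C^2$ data, linear independence of the active gradients, strict complementarity, second-order sufficiency, and uniformly positive definite matrices that satisfy a Dennis–Moré condition. The method needs exact values of all the functions and exact gradients of the nearly active ones.

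The regularity assumptions have been weakened in several ways. Strict complementarity was removed in [9]. For smooth programs, the local methods of [8,18] need no constraint qualification but keep second-order sufficiency. Anitescu [1,2] reached MFCQ and quadratic growth, using exact Hessians and possibly nonconvex quadratically constrained subproblems.

Other work reduces the information needed. Lewis and Wylie [11] and Gebken and Ulbrich [5] obtain fast local convergence for unconstrained max functions from the exact derivatives of one active function per call. Hare, Planiden and Sagastizábal [6] prove global convergence for convex problems from the values of all the $f_i$.

When values come from a simulation they are inexact, and precision has a price. SQP methods that tolerate bounded errors have been analyzed for smooth problems in [13,14], where the concern is convergence to a region determined by the noise. We know of no result that gives superlinear convergence for (P) down to the smallest error that the noise permits.

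The function $F(x)=\max\{x_2,-x_2,x_1^2\}$ shows the difficulty. At distance $r$ from the solution, the function that determines $x_1$ is visible only in a region of width about $r^2$. Second differences over a ball inside this region need errors $o(r^4)$, although the objective gap there is $r^2$.

In this paper we give a feasible algorithm that uses only inexact values of $F$ and $G$. Assume MFCQ, quadratic growth at the solution, and second-order expansions there with a remainder of known order. We prove the following.

* Once the local phase has begun, evaluations with error $\varepsilon$ give a feasible point with objective error $O(\varepsilon)$ (Theorem 4.1).
* With a suitable schedule of tolerances, convergence is R-superlinear in the total number of evaluations. An explicit feasible shift of the iterates converges Q-superlinearly (Theorem 4.2).
* If the level set is compact and contains one stationary point, and the Hessians are Lipschitz, a fixed small noise level $\varepsilon$ allows errors $O(\varepsilon)$ in value and $O(\varepsilon^{2/3})$ in position after $O(\log\log(1/\varepsilon))$ evaluations (Theorem 4.3). No deterministic feasible method improves any of these orders in the worst case (Theorem 5.1).

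Thus feasibility, global convergence and superlinear convergence are retained without linear independence, strict complementarity, hypotheses on matrices, gradients or exact values. The algorithm is not that of [10], and it has costs. It takes as inputs the order of the remainder and a bound on the number of functions. It evaluates $F$ and $G$ at infeasible trial points, and one step needs polynomially many evaluations. Arithmetic on the returned values is assumed exact.

The main device is to fit one visible function at the full scale of the current error, restrict the search to its zero set, and repeat in one dimension less. Several ingredients are borrowed. Replacing a singular equation by one of its derivatives is the idea of deflation [12]; see also [8]. Choosing the smoothest of several stencils is familiar from [7]. The global step combines Wolfe's bundle idea [17] with the direction-finding program of [15]. Raising the precision along a fast iteration goes back at least to Brent [3].

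Section 2 states the algorithm. Sections 3 and 4 treat global and superlinear convergence. Section 5 gives lower bounds, and Section 6 concludes.

## 2. Algorithm

For $x\in X$ let $I(x)=\{i: f_i(x)=F(x)\}$ and $J(x)=\{j:g_j(x)=0\}$. We assume throughout:

**H1.** All $f_i$ and $g_j$ are continuously differentiable on $\mathbb R^n$.

**H2.** At each $x\in X$ there is a vector $d$ with $\nabla g_j(x)^Td<0$ for all $j\in J(x)$.

These are H1 and H2 of [10]. A point $x\in X$ is *stationary* if
$$\sum_{i\in I(x)}\pi_i\nabla f_i(x)+\sum_{j\in J(x)}v_j\nabla g_j(x)=0$$
for some $\pi,v\ge0$ with $\sum\pi_i=1$. By H2, this holds exactly when $0$ is in the convex hull of these gradients. Local minimizers are stationary.

An *evaluation with tolerance* $\tau$ returns numbers $\tilde F(x)$ and $\tilde G(x)$ within $\tau$ of $F(x)$ and $G(x)$. The errors are otherwise arbitrary and may change between calls. For $w=(x,z)\in\mathbb R^{n+1}$ put
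$$
\Phi(w)=\max\{F(x)-z,\ G(x)\}.
$$
This is the maximum of the functions $\Phi_i(w)=f_i(x)-z$ and $\Phi_j(w)=g_j(x)$. We fix an integer $M\ge|I|+|J|$ and write $B(u,h)$ for the closed Euclidean ball. A *quadratic* is a polynomial of degree at most two.

The first procedure recovers one of the functions hidden in a maximum.

**Procedure Fit$(\psi,u,h)$**, for $\psi$ defined on $\mathbb R^d$. Put
$$N=\tfrac12(d+1)(d+2),\qquad s_j=j+(2d+1)j^2,\qquad \Gamma(t)=d^{-1/2}(t^{s_1},\dots,t^{s_d}).$$
Evaluate $\psi$ at $u+h\Gamma(t)$ for $t=l/(M^3N^2)$, $l=1,\dots,M^3N^2$. Split these points into $M^2N$ groups of $MN$ consecutive points. Fit a quadratic to each group by least squares, and return one with the smallest residual.

**Lemma 2.1.** *Let $\psi$ be the maximum of at most $M$ functions $\psi_\alpha$ on $B(u,h)$. Suppose that each $\psi_\alpha$ is within $\tau$ of a quadratic $T_\alpha$ on this ball, and that the data errors are at most $\tau$. Let $q$ be the output of Fit. Then some $\psi_\alpha$ attains the maximum at a point of the ball and satisfies, for each $K\ge1$,*
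$$
|q-T_\alpha|+h\|\nabla(q-T_\alpha)\|+h^2\|\nabla^2(q-T_\alpha)\|\le C\tau\quad\text{on }B(u,Kh),
$$
*where $C$ depends only on $d$, $M$ and $K$.*

**Proof.** By scaling, take $u=0$ and $h=1$. Put $s_0=0$. For $0\le i\le j\le d$, the sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, hence $i$ and $j$. So a nonzero quadratic composed with $\Gamma$ is a nonzero polynomial in $t$ with at most $N$ terms. By Descartes' rule it has at most $N-1$ positive zeros. In particular, any $N$ of the sample points determine a quadratic.

The nonzero differences $(T_\alpha-T_\beta)\circ\Gamma$ have fewer than $M^2N$ positive zeros in all. Hence the parameter interval spanned by some group contains none of them. On that group a single $T_\beta$ is the largest, and the data are within $2\tau$ of it. The smallest residual is therefore at most $2\tau\sqrt{MN}$.

In the selected group, some $\psi_\alpha$ attains the maximum at $N$ or more points. At these points $|q-T_\alpha|\le(2\sqrt{MN}+2)\tau$. There are finitely many sets of $N$ sample points, so all coefficients of $q-T_\alpha$ are $O(\tau)$. □

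We say that $q$ *belongs to* the index $\alpha$ of Lemma 2.1. The next procedure looks for first-order descent.

**Procedure Poll$(\psi,x,\delta)$**, with tolerance $\delta^3$. Put $u^0=x$. For $l=0,\dots,M-1$, let $v^l$ be the gradient at $u^l$ of Fit$(\psi,u^l,\delta^2)$, and let $p^l$ be the shortest vector in $\operatorname{conv}\{v^0,\dots,v^l\}$. Put $u^{l+1}=x-\delta p^l/\|p^l\|$, or $u^{l+1}=x-\delta e_1$ if $p^l=0$. Return the point among $u^1,\dots,u^M$ with the least observed value of $\psi$.

The vector $-p^l$ solves the convex quadratic program $\min\{z+\frac12\|d\|^2:(v^i)^Td\le z,\ i\le l\}$.

**Lemma 2.2.** *Let $\psi=\max_\alpha(\psi_\alpha+b_\alpha)$, with at most $M$ functions $\psi_\alpha\in C^1$ and constants $b_\alpha$. Let $\bar x$ and a nonempty index set $S$ satisfy $0\notin\operatorname{conv}\{\nabla\psi_\alpha(\bar x):\alpha\in S\}$. There are $\kappa,\bar\delta>0$, independent of the $b_\alpha$ and of the errors, with the following property. If $\|x-\bar x\|\le\bar\delta$, $\delta\le\bar\delta$, and only indices in $S$ attain the maximum on $B(x,2\delta)$, then the output $u$ of Poll satisfies*
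$$\psi(u)\le\psi(x)-\kappa\delta.$$

**Proof.** Let $2\kappa$ be the distance from $0$ to the convex hull. The $o(\cdot)$ terms refer to $\bar\delta\to0$.

Apply Lemma 2.1 with affine $T_\alpha$ and $\tau=o(\delta^2)$. The $l$th fit belongs to some $\alpha_l\in S$, and
$$
v^l=\nabla\psi_{\alpha_l}(\bar x)+o(1),\qquad \psi(u^l)\le\psi_{\alpha_l}(u^l)+b_{\alpha_l}+O(\delta^2).
$$
In particular $\|p^l\|\ge2\kappa-o(1)$. Let $\alpha_M$ attain the maximum at $u^M$. Then $\alpha_i=\alpha_l$ for some $i<l\le M$. Since $(v^i)^Tp^{l-1}\ge\|p^{l-1}\|^2$,
$$
\psi(u^l)\le\psi(x)+(v^i)^T(u^l-x)+o(\delta)\le\psi(x)-2\kappa\delta+o(\delta).
$$
Selecting by observed values loses at most $2\delta^3$. □

A *gauge* is a continuous, strictly increasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$, $\omega(1)=1$, and $\omega(t)/t$ is nonincreasing. The main examples are $\omega(t)=t^\gamma$ with $0<\gamma\le1$. Every gauge satisfies $t\le\omega(t)\le1$ for $t\le1$, and $\omega(Kt)\le K\omega(t)$ for $K\ge1$. For $\varepsilon\in(0,1)$ define $\varrho(\varepsilon)$ by
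$$
\omega(\varrho(\varepsilon))\,\varrho(\varepsilon)^2=\varepsilon,\qquad\text{so that}\qquad \varepsilon^{1/2}\le\varrho(\varepsilon)\le\varepsilon^{1/3}. \tag{2.1}
$$

The following procedure takes the place of the Newton step. For $0\ne\xi\in\mathbb R^d$, let $Z(\xi)$ be a $d\times(d-1)$ matrix whose columns form an orthonormal basis of $\xi^\perp$.

**Procedure Reduce$(w,R)$**, with tolerance $\omega(R)R^2$. Start with $d=n+1$ and $\varphi(u)=w+u$. Throughout, $\psi=\Phi\circ\varphi$ for the current map $\varphi:\mathbb R^d\to\mathbb R^{n+1}$.

*Phase 1.* While $d\ge1$, compute the $2d$ quadratics Fit$(\psi,\pm4\sqrt d\,Re_l,R)$, $l=1,\dots,d$. Let $q$ be one for which $p=\nabla q(0)$ is longest. If $\|p\|\le\sqrt R$, go to Phase 2. Otherwise put
$$
\sigma_0(v)=Z(p)v-q(0)\frac{p}{\|p\|^2},\qquad \sigma(v)=\sigma_0(v)-q(\sigma_0(v))\frac{p}{\|p\|^2}, \tag{2.2}
$$
and replace $(\varphi,d)$ by $(\varphi\circ\sigma,d-1)$.

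*Phase 2.* While $d\ge1$, compute Fit$(\psi,3Re_1,R)$ and Fit$(\zeta,3Re_1,R)$. Here $\zeta$ is the last component of $\varphi$, which is known exactly. Let $q$ be the fit whose Hessian has the larger spectral norm. Let $\lambda$ be an eigenvalue of $\nabla^2q$ of largest modulus, with unit eigenvector $\xi$. If $\lambda=0$, return $w$. Otherwise put
$$
\sigma(v)=Z(\xi)v-\lambda^{-1}\big(\xi^T\nabla q(0)\big)\xi, \tag{2.3}
$$
and replace $(\varphi,d)$ by $(\varphi\circ\sigma,d-1)$.

When $d=0$, the image of $\varphi$ is a single point. Return it.

Iteration $k$ has a step length $\delta=\delta_k$ and a tolerance $\varepsilon=\varepsilon_k$. Evaluations outside Poll and Reduce use the tolerance $\varepsilon$.

**Procedure Trial$(x,R)$.**

(a) Put $w=(x,\tilde F(x))$ and $R_0=\max\{R,\varrho(\varepsilon)\}$. For $l=0,1,\dots$, replace $w$ by Reduce$(w,R_l)$. Stop if $R_l=\varrho(\varepsilon)$. Otherwise put $R_{l+1}=\max\{\omega(R_l)^{1/2}R_l,\ \varrho(\varepsilon)\}$. Write the final $w$ as $(\hat x,\hat z)$.

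(b) Put $u=\text{Poll}(G,\hat x,\delta)$ and $b=\tilde G(\hat x)+3\varepsilon$. If $b>0$ and $\tilde G(u)<0$, return $y=\hat x+t(u-\hat x)$ with $t=2b/|\tilde G(u)|$. Otherwise return $y=\hat x$.

To *submit $y$ with radius $R$* means to replace the current point $x$ by $y$ if
$$
\|y-x\|\le R,\qquad \tilde G(y)\le-\varepsilon,\qquad \tilde F(y)\le\tilde F(x)-2\varepsilon-\|y-x\|^3. \tag{2.4}
$$

**Algorithm A.**

*Parameters:* the bound $M$; a gauge $\omega$; $\delta_k=1/(2k)$; positive tolerances $\frac18\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$ with $\varepsilon_k\le\delta_k^3$ for $k\ge1$.

*Data:* $x^1\in X$.

*Step 0: Initialization.* Let $k=1$.

*Step 1: Descent step.* Put $x=x^k$. Submit Poll$(\Phi(\cdot,\tilde F(x)),x,\delta_k)$ with radius $\delta_k$.

*Step 2: Fast step.* Submit $y^k=\text{Trial}(x,\varepsilon_{k-1}^{1/3})$ with radius $\varepsilon_{k-1}^{1/3}$.

*Step 3: Restart.* If $k=2^j$ with $j\ge1$, write $j$ as $2^{\nu-1}$ times an odd number. Submit Trial$(x,2^{-\nu})$ with radius $2^{-\nu}$.

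*Step 4: Update.* Put $x^{k+1}=x$, increase $k$ by one, and go to Step 1.

**Remark 2.1.** With a fixed noise level $\varepsilon$, take $\varepsilon_k\equiv\varepsilon$ and run the algorithm for as long as $\varepsilon\le\delta_k^3$. Step 3 tries each dyadic radius infinitely often, so the size of the region of fast convergence need not be known.

Let $S(\varepsilon)$ be the number of calls of Reduce in Trial when $R_0=\frac12$.

**Lemma 2.3.** *(i) All iterates are feasible, and each accepted move from $x$ to $y$ satisfies*
$$F(y)\le F(x)-\|y-x\|^3. \tag{2.5}$$
*(ii) Iteration $k$ uses $O(M^4n^4+M^3n^6S(\varepsilon_k))$ evaluations, none with a tolerance below $\varepsilon_k$.*

*(iii) $S(\varepsilon)=o(\log(1/\varepsilon))$. If $\omega(t)=t^\gamma$, then $S(\varepsilon)=O(\log\log(1/\varepsilon))$.*

**Proof.** Part (i) follows from (2.4).

Fit uses $O(M^3n^4)$ evaluations. Poll calls it $M$ times and Reduce calls it $O(n^2)$ times. Every Trial has $R_0\le\frac12$, and the update of $R_l$ is monotone, so Trial calls Reduce at most $S(\varepsilon_k)$ times. Finally $\omega(R_l)R_l^2\ge\varepsilon_k$ by (2.1). This proves (ii).

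For any $\theta\in(0,1)$, the factor $\omega(R_l)^{1/2}$ falls below $\theta$ after a number of calls that does not depend on $\varepsilon$. Since $\varrho(\varepsilon)\ge\varepsilon^{1/2}$, we get $S(\varepsilon)=o(\log(1/\varepsilon))$. If $\omega(t)=t^\gamma$, then $R_{l+1}=R_l^{1+\gamma/2}$ except at the last update. This gives (iii). □

## 3. Global convergence analysis

The gauge plays no role in this section. We add one hypothesis, which is H4 of [10].

**H3.** The level set $\Omega=\{x\in X:F(x)\le F(x^1)\}$ is compact.

**Lemma 3.1.** *Suppose that H1 and H2 hold and that $\bar x\in X$ is not stationary. There are $s\in(0,1]$, $\kappa>0$ and $k'$, independent of the tolerances and errors, such that*
$$F(x^{k+1})\le F(x^k)-\kappa\delta_k\quad\text{whenever }k\ge k'\text{ and }x^k\in B(\bar x,2s).$$

**Proof.** Near $(\bar x,F(\bar x))$, only indices in $I(\bar x)\cup J(\bar x)$ attain the maximum in $\Phi$. The convex hull of their gradients in $x$ at $\bar x$ does not contain $0$.

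Put $z=\tilde F(x^k)$, so that $\Phi(x^k,z)\le\varepsilon_k$. For $s$ small and $k$ large, Lemma 2.2 shows that the point $u$ of Step 1 satisfies $\Phi(u,z)\le\varepsilon_k-2\kappa\delta_k$ for some $\kappa>0$. Thus
$$G(u)\le\varepsilon_k-2\kappa\delta_k,\qquad F(u)\le F(x^k)+2\varepsilon_k-2\kappa\delta_k.$$
Since $\varepsilon_k\le\delta_k^3$, for large $k$ the point $u$ passes (2.4) and lowers $F$ by at least $\kappa\delta_k$. Steps 2 and 3 do not increase $F$. □

**Theorem 3.1.** *Suppose that H1–H3 hold. Then every infinite sequence $\{x^k\}$ generated by Algorithm A is bounded, and all its accumulation points are stationary.*

**Proof.** By Lemma 2.3 the sequence stays in $\Omega$ and $F(x^k)$ converges. By (2.5), the lengths of the accepted moves tend to zero.

Let $\bar x$ be a nonstationary accumulation point, and take $s$ and $\kappa$ from Lemma 3.1. Choose a large $k$ with $x^k\in B(\bar x,s)$. Let $k''$ be the first index with $\sum_{l=k}^{k''}\delta_l\ge s/4$. Since $\sum_{l=k}^{2k-1}\delta_l\ge\frac14$, we have $k''<2k$. So Step 3 is executed at most once in iterations $k,\dots,k''$.

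Steps 1 and 2 of iteration $l$ move the point by at most $\delta_l+\varepsilon_{l-1}^{1/3}\le3\delta_l$. The total movement in these iterations is therefore at most $3s/4+o(1)\le s$. Lemma 3.1 applies to each of them and gives
$$F(x^{k''+1})\le F(x^k)-\kappa s/4.$$
This holds for arbitrarily large $k$, which contradicts the convergence of $F(x^k)$. □

## 4. Strong and superlinear convergence

Fix $x^*\in X$ and write $F^*=F(x^*)$. We use two assumptions at this point.

**H4.** There are $\mu,s_0>0$ such that $F(x)-F^*\ge\mu\|x-x^*\|^2$ for all $x\in X\cap B(x^*,s_0)$.

**H5.** Each $f_i$ with $i\in I(x^*)$ and each $g_j$ with $j\in J(x^*)$ differs from some quadratic by $O\big(\omega(\|x-x^*\|)\|x-x^*\|^2\big)$ as $x\to x^*$.

The constants in H4 and H5 are not used by the algorithm.

**Remark 4.1.** The second-order assumption H6 of [10] implies H4. It also implies H5 for a suitable gauge, because the data in [10] are $C^2$. For Lipschitz Hessians one may take $\omega(t)=t$. The gauge that equals $1/(1+\log(1/t))$ on $(0,1]$ covers all Hölder exponents at once.

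H4 is strictly weaker than second-order sufficiency with a single multiplier, as observed in [1]. For example, in polar coordinates on $\mathbb R^2$ let $f_i=r^2(\cos(2\theta-2\pi i/3)-\frac14)$, $i=0,1,2$. Then $F\ge r^2/4$, but every convex combination of the Hessians has negative trace.

Put $w^*=(x^*,F^*)$, $A=I(x^*)\cup J(x^*)$ and $\Phi_0(w)=z-F^*$, where $0$ is a new index. For $\alpha\in A\cup\{0\}$ we have $\Phi_\alpha(w^*)=0$, and we write $a_\alpha=\nabla\Phi_\alpha(w^*)$. Near $w^*$ we have $\Phi=\max_{\alpha\in A}\Phi_\alpha$. Under H4 the point $x^*$ is stationary, and this gives
$$a_0\in\operatorname{span}\{a_\alpha:\alpha\in A\}. \tag{4.1}$$

**Lemma 4.1.** *Under H1, H2 and H4 there is $C$ such that, for $w=(x,z)$ near $w^*$,*
$$\|x-x^*\|^2\le C\max\{\Phi(w),\Phi_0(w),0\}.$$

**Proof.** Choose $\bar d$ with $\nabla g_j(x^*)^T\bar d\le-2$ for $j\in J(x^*)$, and put $G_+=\max\{G(x),0\}$. For $x$ near $x^*$ the point $x'=x+G_+\bar d$ is feasible. Hence
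$$\mu\|x'-x^*\|^2\le F(x')-F^*\le F(x)-F^*+O(G_+).$$
Now use $\|x-x'\|=O(G_+)$, $F(x)-F^*\le\Phi(w)+\Phi_0(w)$ and $G(x)\le\Phi(w)$. □

The next lemma is the core of the analysis.

**Lemma 4.2.** *Suppose that H1, H2, H4 and H5 hold. There are $\bar R,C>0$ such that, whenever $\|w-w^*\|\le R\le\bar R$, the output $\hat w$ of Reduce$(w,R)$ satisfies*
$$
\|\hat w-w^*\|\le C\omega(R)R,\qquad |\Phi_\alpha(\hat w)|\le C\omega(R)R^2\quad(\alpha\in A\cup\{0\}).
$$

**Proof.** Write $\eta=\omega(R)$ and recall that $\eta\ge R$. Estimates in $u$ or $v$ are uniform on the ball of radius $KR$ about the origin, for each fixed $K$. The letter $c$ denotes positive constants. There are at most $n+1$ substitutions, so only finitely many constants occur. None depends on $w$, $R$ or the errors. We take $\bar R$ small enough for all comparisons below.

*Part 1: Phase 1.* We show that the following two properties are preserved.

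(a) The map $\varphi$ is polynomial, with bounded degree and coefficients, and
$$\varphi(u)=w^*+V(u-u^*)+O(R^2),$$
where $V$ has $d$ orthonormal columns and $\|u^*\|\le R$.

(b) There is a set $B\subseteq A$ of $n+1-d$ indices such that the $a_\beta$, $\beta\in B$, are linearly independent and $\Phi_\beta(\varphi(u))=O(\eta R^2)$ for $\beta\in B$.

Initially they hold with $V$ the identity, $u^*=w^*-w$ and $B=\emptyset$.

Assume (a) and (b) with $d\ge1$. For $\alpha\in A$, compose the quadratic of H5 with $\varphi$ and drop the terms of degree above two, which costs $O(R^3)$. This gives a quadratic $T_\alpha$ with bounded coefficients such that
$$
\Phi_\alpha\circ\varphi=T_\alpha+O(\eta R^2),\qquad T_\alpha(u)=a_\alpha^TV(u-u^*)+O(R^2). \tag{4.2}
$$
By Lemma 2.1, each fit $q$ belongs to some $\alpha\in A$, has bounded coefficients, and satisfies
$$
q=\Phi_\alpha\circ\varphi+O(\eta R^2),\qquad \nabla q(0)=V^Ta_\alpha+O(R). \tag{4.3}
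$$

Call $\alpha$ *dependent* if $a_\alpha\in\operatorname{span}\{a_\beta:\beta\in B\}$, and *independent* otherwise. By (b) and (4.2), $V^Ta_\beta=O(R)$ for $\beta\in B$. So a dependent index has $V^Ta_\alpha=O(R)$ and $\Phi_\alpha\circ\varphi=O(R^2)$.

Let $P$ be the orthogonal projector onto the $d$-dimensional space orthogonal to all $a_\beta$, $\beta\in B$. There are finitely many possible sets $B$, so $PV=V+O(R)$. Hence $PV$ maps $\mathbb R^d$ onto the range of $P$ with singular values at least $\frac12$. For an independent index this gives
$$\|V^Ta_\alpha\|\ge\tfrac12\|Pa_\alpha\|-O(R)\ge c.$$

If all indices in $A$ are dependent, then (4.3) gives $\|p\|=O(R)\le\sqrt R$, and Phase 1 ends.

Otherwise take an independent $\alpha$ and put $g=V^Ta_\alpha$. Choose $l$ and a sign with $\pm g^Te_l\ge\|g\|/\sqrt d$. On the ball $B(\pm4\sqrt d\,Re_l,R)$ we have $g^T(u-u^*)\ge2R\|g\|$, so $\psi\ge cR$ there. No dependent index attains the maximum on that ball. The fit made there therefore belongs to an independent index, and $\|p\|\ge c>\sqrt R$. By (4.3), the selected fit $q$ also belongs to an independent index, say $\beta$.

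Put $Z=Z(p)$ and $v^*=Z^Tu^*$, so that $\|v^*\|\le R$. By (4.2) and (4.3), $q(u^*)=O(R^2)$, and hence $q(0)=-p^Tu^*+O(R^2)$. The affine part of $q$ vanishes at $\sigma_0(v)$, so $q(\sigma_0(v))=O(R^2)$. From (2.2) we obtain
$$
\sigma(v)=u^*+Z(v-v^*)+O(R^2),\qquad q(\sigma(v))=O(R^3).
$$
The coefficients of $\sigma$ are bounded because $\|p\|\ge c$. The first relation gives (a) for $\varphi\circ\sigma$, with $VZ$ and $v^*$. The second relation and (4.3) give (b) with $B\cup\{\beta\}$.

*Part 2: the state after Phase 1.* When Phase 1 ends, every index in $A$ is dependent. This includes the case $d=0$. By (4.1), the index $0$ is dependent too.

For $\alpha\in A\cup\{0\}$ write $a_\alpha=\sum_{\beta\in B}m_\beta a_\beta$. The function $\Phi_\alpha-\sum_\beta m_\beta\Phi_\beta$ and its gradient vanish at $w^*$. By H5, within distance $O(R)$ of $w^*$ it equals a quadratic form in $w-w^*$ up to $O(\eta R^2)$. Using (a) and (b), we find bounded symmetric matrices $Q_\alpha$ with
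$$
\begin{aligned}
\varphi(u)&=w^*+V(u-u^*)+O(\eta R),\\
\Phi_\alpha(\varphi(u))&=\tfrac12(u-u^*)^TQ_\alpha(u-u^*)+O(\eta R^2),\qquad \alpha\in A\cup\{0\}.
\end{aligned} \tag{4.4}
$$

*Part 3: Phase 2.* We show that (4.4) is preserved, with $V$ having orthonormal columns and $\|u^*\|\le R$.

Let $d\ge1$ and apply Lemma 2.1 with the quadratics in (4.4). The fit of $\psi$ belongs to some $\alpha\in A$ that attains the maximum at a point $u\in B(3Re_1,R)$. This point satisfies $R\le\|u-u^*\|\le5R$.

The last component of $\varphi(u)-w^*$ is $\Phi_0(\varphi(u))=O(R^2)$. So the first $n$ components have norm at least $R/2$. Lemma 4.1 gives
$$\max\{\Phi_\alpha(\varphi(u)),\ \Phi_0(\varphi(u))\}\ge cR^2,$$
and therefore $\max\{\|Q_\alpha\|,\|Q_0\|\}\ge c$.

The two fits have Hessians $Q_\alpha+O(\eta)$ and $Q_0+O(\eta)$, and both have gradient $O(\eta R)$ at $u^*$. Hence $|\lambda|\ge c$ and
$$\xi^T\nabla q(0)+\lambda\,\xi^Tu^*=\xi^T\nabla q(u^*)=O(\eta R).$$
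With $Z=Z(\xi)$ and $v^*=Z^Tu^*$, formula (2.3) gives
$$\sigma(v)=u^*+Z(v-v^*)+O(\eta R).$$
Substituting this into (4.4) gives (4.4) for $\varphi\circ\sigma$, with $VZ$, $v^*$ and $Z^TQ_\alpha Z$.

For $d=0$, (4.4) is the assertion of the lemma. □

**Lemma 4.3.** *Suppose that H1, H2, H4 and H5 hold. There are $\bar R$, $\bar k$ and $C_1$ with the following property. If $k\ge\bar k$ and $\|(x,\tilde F(x))-w^*\|\le R\le\bar R$, then $y=\mathrm{Trial}(x,R)$ satisfies, with $\varepsilon=\varepsilon_k$,*
$$
G(y)\le-2\varepsilon,\qquad F(y)-F^*\le C_1\varepsilon,\qquad \|y-x^*\|\le C_1\frac{\varepsilon}{\varrho(\varepsilon)}\le C_1\varepsilon^{1/2}.
$$

**Proof.** Decrease $\bar R$ so that $C\omega(\bar R)^{1/2}\le1$ in Lemma 4.2. Take $\bar k$ so large that $\varrho(\varepsilon)\le\bar R$. By induction, $\|w-w^*\|\le R_l$ before each call of Reduce. The last call has radius $\varrho(\varepsilon)$, so Lemma 4.2 and (2.1) give
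$$
\|\hat x-x^*\|=O(\varepsilon/\varrho(\varepsilon)),\qquad F(\hat x)-F^*\le O(\varepsilon),\qquad G(\hat x)\le O(\varepsilon).
$$
If $b\le0$, then $y=\hat x$ and $G(y)\le-2\varepsilon$, and we are done. This covers the case $G(x^*)<0$ for large $k$.

Let $G(x^*)=0$. By H2, Lemma 2.2 applies to $G$ with $S=J(x^*)$. As $\varepsilon\le\delta^3$, there is $\kappa>0$ such that, for large $k$,
$$G(u)\le-\kappa\delta,\qquad \tilde G(u)\le-\kappa\delta. \tag{4.5}$$
Suppose $b>0$. Then $|G(\hat x)|=O(\varepsilon)$, $b=O(\varepsilon)$ and $t=O(\varepsilon/\delta)\le1$. So $\|y-\hat x\|=t\delta=O(\varepsilon)$, which gives the second and third bounds.

By continuity of the gradients, $g_j(y)=(1-t)g_j(\hat x)+tg_j(u)+t\,o(\delta)$ for every $j$, uniformly as $k\to\infty$. Hence
$$
G(y)\le G(\hat x)+t\big(\tilde G(u)+o(\delta)\big)\le G(\hat x)-\tfrac12t|\tilde G(u)|=G(\hat x)-b\le-2\varepsilon.\qquad\square
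$$

**Theorem 4.1.** *Suppose that H1, H2, H4 and H5 hold. There are a neighborhood $U$ of $x^*$ in $X$ and constants $\bar k$, $K$, $C$, all independent of the tolerances and errors, with the following property. If $x^{k_0}\in U$ for some $k_0\ge\bar k$, then for every iteration $k\ge Kk_0$ with $F(x^{k+1})\ge F^*$,*
$$
F(x^{k+1})-F^*\le C\varepsilon_k,\qquad \|x^{k+1}-x^*\|\le C\varepsilon_k^{1/2}. \tag{4.6}
$$
*Moreover, the point $y^k$ of Step 2 is feasible, and*
$$
F(y^k)-F^*\le C\varepsilon_k,\qquad \|y^k-x^*\|\le C\varepsilon_k/\varrho(\varepsilon_k). \tag{4.7}
$$

The proviso $F(x^{k+1})\ge F^*$ only excludes runs that have already found a point better than $x^*$.

**Proof.** Take $\bar R$ and $C_1$ from Lemma 4.3. Fix $\nu\ge1$ with $2^{-\nu}\le\bar R$, and fix $s>0$ with $8s\le\min\{s_0,\mu,2^{-\nu}\}$. Put
$$U=\{x\in X:\ \|x-x^*\|<s,\ F(x)-F^*<\min\{s^3,\mu s^2\}\}.$$
By monotonicity, all current points up to $x^{k+1}$ have $F\ge F^*$. If such a point lies in $U$, the next accepted move has length less than $s$, by (2.5). The new point lies in $B(x^*,2s)$, and then H4 places it in $U$. So all current points from $x^{k_0}$ to $x^{k+1}$ lie in $U$.

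Call Trial$(x,R)$ in an iteration $l$ with $k_0\le l\le k$ *good* if
$$2C_1\varepsilon_l^{1/2}\le R\le\bar R,\qquad \|(x,\tilde F(x))-w^*\|\le R/2.$$
We claim that after the output $y$ of a good call is submitted, the current point satisfies
$$F-F^*\le C_2\varepsilon_l,\qquad C_2=2(C_1+4+4C_1^3). \tag{4.8}$$
By Lemma 4.3, $y$ passes the first two tests in (2.4). If it passes the third, (4.8) follows from that lemma. If it fails, then
$$
F(x)-F^*\le(C_1+4)\varepsilon_l+\|y-x\|^3\le(C_1+4+4C_1^3)\varepsilon_l+4\|x-x^*\|^3.
$$
By H4, $4\|x-x^*\|^3\le(4s/\mu)(F(x)-F^*)\le\frac12(F(x)-F^*)$. This proves (4.8).

Put $K=2^{2^\nu}$. Some iteration $l\in[k_0,Kk_0)$ executes Step 3 with radius $2^{-\nu}$. If $\bar k$ is large, that call is good, since
$$\|(x,\tilde F(x))-w^*\|\le s+s^3+\varepsilon_l\le2^{-\nu-1}.$$

Now suppose that (4.8) holds at the end of an iteration $l<k$. By H4, in Step 2 of iteration $l+1$ we have $\|(x,\tilde F(x))-w^*\|=O(\varepsilon_l^{1/2})$, while $R=\varepsilon_l^{1/3}$. Since $\varepsilon_l\le\delta_{\bar k}^3$, this call is good if $\bar k$ is large. So (4.8) holds at the end of iteration $l+1$.

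By induction, Step 2 of iteration $k$ is good. Now (4.6) follows from (4.8) and H4, and the statements on $y^k$ follow from Lemma 4.3. □

We can now prove the counterpart of Theorem 4.3 of [10].

**Theorem 4.2.** *Suppose that H1–H3 hold, and let $\varepsilon_k=8^{-3^k}$. Suppose that an accumulation point $x^*$ of $\{x^k\}$ satisfies H4 and H5. Let $E_k$ be the number of evaluations in the first $k$ iterations.*

*(i) The whole sequence converges to $x^*$, and (4.6) and (4.7) hold for all large $k$. Moreover $E_k=o(\log(1/\varepsilon_k))$, and convergence is R-superlinear in the number of evaluations.*

*(ii) If $\omega(t)=t^\gamma$, then $E_k=O(k)=O(\log\log(1/\varepsilon_k))$. The sum of $\log(1/\tau)$ over the tolerances $\tau$ of these evaluations is $O(\log(1/\varepsilon_k))$.*

*(iii) Let $d^k=(u-\hat x)/\delta_k$ be the unit vector found by Trial in Step 2, and put $\bar x^k=x^{k+1}+\varepsilon_k^{1/3}d^k$. For all large $k$, the points $\bar x^k$ are feasible, $F(\bar x^{k+1})<F(\bar x^k)$, and*
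$$\|\bar x^{k+1}-x^*\|=O(\|\bar x^k-x^*\|^3).$$

**Proof.** (i) We have $F(x^k)\downarrow F^*$, and $x^{k_0}\in U$ for some $k_0\ge\bar k$. So Theorem 4.1 applies. By Lemma 2.3, iteration $k$ uses $o(3^k)$ evaluations, and hence $E_k=o(3^k)$. If $E$ evaluations have been made and $E_k\le E<E_{k+1}$, the last iterate has error $O(\varepsilon_k^{1/2})$. Since $\log(1/\varepsilon_k)/E_{k+1}\to\infty$, the $E$th root of this error tends to zero.

(ii) In Step 2 the radius goes from $\varepsilon_k^{1/9}$ to $\varrho(\varepsilon_k)\ge\varepsilon_k^{1/2}$, and each update but the last raises it to the power $1+\gamma/2$. This takes a bounded number of calls. Step 3 takes $O(k)$ calls and occurs only when $k$ is a power of two. Hence $E_k=O(k)$.

Within one Trial, the numbers $\log(1/(\omega(R_l)R_l^2))$ grow geometrically, apart from the last, and none exceeds $\log(1/\varepsilon_k)$. An iteration makes a bounded number of evaluations outside Reduce. So iteration $k$ contributes $O(3^k)$ to the sum, and the total is $O(3^k)$.

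(iii) For $j\in J(x^*)$ we have $g_j(\hat x)=O(\varepsilon_k^{1/2})=o(\delta_k)$. Then (4.5) gives $\nabla g_j(x^*)^Td^k\le-\kappa/2$ for large $k$. Since $x^{k+1}$ is feasible and tends to $x^*$, the point $\bar x^k$ is feasible for large $k$.

By (4.6), $\|\bar x^k-x^*\|=(1+o(1))\varepsilon_k^{1/3}$. With $\varepsilon_{k+1}=\varepsilon_k^3$, this gives the rate. Finally, $F(\bar x^{k+1})-F^*=O(\varepsilon_k)$, while H4 gives $F(\bar x^k)-F^*\ge\frac\mu2\varepsilon_k^{2/3}$. □

**Remark 4.2.** We do not claim a Q-rate for $\{x^k\}$ itself, because an iterate may by accident be much more accurate than its bound. The shift in (iii) removes this possibility. The second statement of (ii) says that the total number of digits requested is a bounded multiple of the number needed for one evaluation at the final precision.

The last theorem of this section concerns noise that cannot be reduced.

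**Theorem 4.3.** *Suppose that H1–H3 hold, that $x^*$ is the only stationary point in $\Omega$, and that it satisfies H4 and H5. Run Algorithm A with $\varepsilon_k\equiv\varepsilon$. There are $k_1$ and $C$, independent of $\varepsilon$ and of the errors, such that in every iteration $k\ge k_1$ with $\varepsilon\le\delta_k^3$ the point $y^k$ is feasible and*
$$
F(x^{k+1})-F^*\le C\varepsilon,\qquad F(y^k)-F^*\le C\varepsilon,\qquad \|y^k-x^*\|\le C\varepsilon/\varrho(\varepsilon).
$$
*The first $k_1$ iterations use $o(\log(1/\varepsilon))$ evaluations. If $\omega(t)=t^\gamma$, they use $O(\log\log(1/\varepsilon))$ evaluations, and $\varepsilon/\varrho(\varepsilon)=\varepsilon^{(1+\gamma)/(2+\gamma)}$.*

**Proof.** A minimizer of $F$ over $\Omega$ is stationary, so it is $x^*$. Thus $F(x^k)\ge F^*$ for all $k$.

The set $\Omega\setminus U$ is compact and contains no stationary point. Lemma 3.1 and a finite covering give $\kappa>0$ and $k'\ge\bar k$ such that $F(x^{k+1})\le F(x^k)-\kappa\delta_k$ whenever $k\ge k'$ and $x^k\notin U$.

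Choose $k_2$ with $\kappa\sum_{k=k'}^{k_2}\delta_k>F(x^1)-F^*$. Then $x^{k_0}\in U$ for some $k_0\in[k',k_2]$. Apply Theorem 4.1 and Lemma 2.3 with $k_1=Kk_2$. □

## 5. Lower bounds

The three orders in Theorem 4.3 are sharp already in one variable. The arguments are of a standard adversary type; see [4] for classical limits on the order of iterative methods. In (ii) and (iii) the only constraint function is the constant $-1$.

**Theorem 5.1.** *Let $\omega$ be a gauge. In (i) and (ii), consider a deterministic method whose evaluations have errors up to $\varepsilon\in(0,1)$. It may make any number of evaluations.*

*(i) If the method returns a feasible point on every problem satisfying H1–H5, then its objective error can be at least $\varepsilon$ on the problem $\min\{x:-x\le0\}$.*

*(ii) There are two problems satisfying H1–H5, with constants in H4 and H5 independent of $\varepsilon$, on one of which its output can be at distance at least $\varepsilon/(3\varrho(\varepsilon))$ from the solution.*

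*(iii) For each deterministic method with exact evaluations there is a strongly convex $F$ with Lipschitz second derivative on which the method needs at least $\log_4\log(1/\varepsilon)-O(1)$ evaluations to evaluate a point with $F-F^*\le\varepsilon$, as $\varepsilon\to0$.*

**Proof.** (i) The answers $\tilde F(x)=x$ and $\tilde G(x)=-x$ are also consistent with the constraint $\varepsilon-x\le0$. So the output must be at least $\varepsilon$, even from a starting point that is feasible for both problems.

(ii) Put $\varrho=\varrho(\varepsilon)$ and $F_\pm(x)=\frac12x^2\pm\frac\varepsilon2\sin(x/\varrho)$. Since $\varepsilon/\varrho^2=\omega(\varrho)\le1$, we have $\frac12\le F_\pm''\le\frac32$ and
$$
|F_\pm''(x)-F_\pm''(x')|\le\tfrac12\omega(\varrho)\min\{2,|x-x'|/\varrho\}\le\omega(|x-x'|).
$$
So H4 and H5 hold with fixed constants. The answer $\frac12x^2$ is consistent with both functions.

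Their minimizers solve $x=\mp\frac{\varepsilon}{2\varrho}\cos(x/\varrho)$, so $|x|\le\varrho/2$. They therefore have opposite signs and modulus at least $\frac{\varepsilon}{2\varrho}\cos\frac12>\frac{\varepsilon}{3\varrho}$. Every point is at least this far from one of them.

(iii) Fix $\chi\in C^\infty$ supported in $[-1,1]$ with $\chi'(0)=1$. Put $\ell_T=\ell_0^{4^T}$, where $\ell_0\le\frac16$ is so small that $\|\chi''\|_\infty\sum_T\ell_T^2\le\frac12$. Start with $F_0(x)=\frac12x^2$. Given $F_T$ with minimizer $x_T$, consider the two functions
$$F_T\qquad\text{and}\qquad F_T+\ell_T^4\,\chi\big((\cdot-x_T)/\ell_T\big).$$
All second derivatives in this construction lie in $[\frac12,\frac32]$. The second function has derivative $\ell_T^3$ at $x_T$, so the distance between the two minimizers lies in $[\frac23\ell_T^3,2\ell_T^3]$.

One of these minimizers is at distance at least $\ell_T^3/3\ge2\ell_{T+1}$ from query number $T+1$. Take the corresponding function as $F_{T+1}$ and use it to answer that query.

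The intervals $[x_T-\ell_T,x_T+\ell_T]$ are nested, and the $T$th interval contains none of the first $T$ queries. So later changes do not affect earlier answers. The limit $F$ has $\frac12\le F''\le\frac32$, and $F'''$ is bounded because $\sum_T\ell_T<\infty$. Its minimizer lies in all the intervals. Hence the $T$th query is at distance at least $\ell_T$ from the minimizer, and its objective error is at least $\ell_T^2/4$. This gives the bound. □

## 6. Concluding remarks

Under MFCQ, quadratic growth and second-order expansions of known order at the solution, a feasible method for (P) can converge superlinearly from inexact values of $F$ and $G$ alone. The precision it needs is of the same order as the accuracy it attains in $F$.

The results are asymptotic, and no numerical experiments are reported. The constants depend on the problem, in particular on how nearly dependent the independent active gradients are, and on the conditioning of the sample points in Fit. The algorithm also has no test that certifies when the local phase has begun. It would be useful to find better conditioned sample sets, to lower the count $O(M^3n^6)$ per call of Reduce, and to adapt the gauge automatically without losing the optimal precision.
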